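# The price of unknown structure in change-point detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Change-points are usually sought against a background that a known difference operator removes. This paper determines what is lost when the operator is unknown. We observe $T$ values in independent Gaussian noise of known variance $\sigma^2$. The background solves an unknown linear recurrence of order at most $s$, where $s\le T^{2/3}$ is given. We prove that a jump of size $\Delta$ in the middle third of the sample is detectable if and only if $\mathcal E=T\Delta^2/\sigma^2$ exceeds $s^2/\log^3(es)$, up to constants. When the recurrence is known, $s\log(es)$ suffices. Above the boundary, and for $|\Delta|\le\sigma$, the minimax localization error is $(\sigma^2/\Delta^2)\exp\{\Theta((s^2/\mathcal E)^{1/3})\}$ up to constant factors, so the classical rate survives exactly when $s^2=O(\mathcal E)$. For a change in the slope and $s\ge\log^2T$, the detection boundary is $T^3\Delta^2/\sigma^2\asymp s^4/\log s$. The upper bounds are attained by a new contrast function, an unbiased estimate of a bounded spectral function of a Toeplitz matrix.

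## 1 Introduction

Change-point detection asks whether, and where, the mechanism behind a data sequence changes abruptly. In climate records, physiological signals and economic series, the changes lie on top of trends and cycles that are not themselves of interest. We study the offline problem under the model

$$X_t=h_t+\Delta\,\mathbf 1\{t>r\}+\sigma\epsilon_t,\qquad t=1,\dots,T. \tag{1}$$

The $\epsilon_t$ are independent standard normal variables and $\sigma$ is known. The jump $\Delta$, its location $r$ and the background $h$ are unknown. We assume only that $h$ belongs to the class $\mathcal H_s$ of sequences that satisfy

$$h_t=c_1h_{t-1}+\dots+c_sh_{t-s},\qquad s<t\le T, \tag{2}$$

for some unknown real $c_1,\dots,c_s$. We then say that $h$ has order at most $s$. Examples are polynomials of degree below $s$, patterns of period at most $s$, and sums of $s/2$ damped or undamped sinusoids. The order of a sum is at most the sum of the orders. Amplitudes are unrestricted and frequencies need not be separated.

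Earlier work falls into two groups, according to whether the recurrence is known. In the first group it determines the contrast function. Narrowest-Over-Threshold [4] and Isolate-Detect [1] use different contrasts for piecewise-constant and piecewise-linear signals. Optimal rates are given in [16] for changes in the mean, where the localization error is of order $\sigma^2/\Delta^2$, and in [17] for piecewise polynomials. The DAIS method of Anastasiou and Loizidou [2] removes the background by differencing once or twice, starts its search at the largest remaining difference, and isolates the change-point around it. The search adapts to the data, but the user must supply the difference operator and the contrast. In the crime data analysed in [2], a recurring holiday effect is reported as a series of change-points. This leads to our question: how well can one do if the difference operator is unknown too?

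In the second group the structure is learned. Singular spectrum analysis detects changes through low-rank trajectory matrices [12], and [18] treats changes in finitely many separated oscillations of unknown frequency. Juditsky and Nemirovski [9] detect unknown oscillations when the nuisance has known frequencies. Denoising under an unknown recurrence is studied in [8], and Ostrovskii [13] shows that it is possible with total squared error $\sigma^2s$ times logarithmic factors. For denoising, therefore, not knowing (2) costs only logarithms. We are not aware of a minimax result for change-points in which the order of an unknown background grows with $T$.

We show that for change-points the cost is polynomial in $s$. Let $s\le T^{2/3}$, let $r$ lie in the middle third of the sample, and put $\mathcal E=T\Delta^2/\sigma^2$. Up to constants there are three regimes. The localization statements assume $|\Delta|\le\sigma$.

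| Signal strength | Detection | Minimax localization error |
|---|---|---|
| $\mathcal E\lesssim s^2/\log^3(es)$ | impossible | not applicable |
| $s^2/\log^3(es)\lesssim\mathcal E\lesssim s^2$ | possible | $(\sigma^2/\Delta^2)\exp\{\Theta((s^2/\mathcal E)^{1/3})\}$ |
| $\mathcal E\gtrsim s^2$ | possible | $\sigma^2/\Delta^2$ |

For example, take $\Delta=\sigma$. If the recurrence is known, the jump is detectable for $s$ up to order $T/\log T$. If it is unknown, bounded localization error is possible only up to $s\asymp\sqrt T$, and detection breaks down at $s\asymp\sqrt T\log^{3/2}T$.

The closest statistical problem is that of estimating a common normal mean when a few coordinates are shifted arbitrarily, for which Fourier methods are optimal [6, 10]. We borrow from that literature the idea of undoing the noise at frequencies of order $\sqrt{\log s}$. Removing bias with imaginary noise is a device from [14], and our lower bounds use moment matching as in [7, 11]. The new difficulty is that $\mathcal H_s$ is not sparse in any fixed basis. We replace sparsity by rank, and carry out the deconvolution for matrices that do not commute.

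Section 2 describes the contrast function and the algorithm. Section 3 states the results for changes in the mean and in higher derivatives. Section 4 discusses computation, Section 5 treats multiple change-points, and Section 6 concludes. The proofs are in Appendices A to D.

## 2 Methodology

We divide the data by $\sigma$, so that $\sigma=1$ in this section and in the proofs. Write

$$a=|\Delta|\sqrt T/\sigma,\qquad \mathcal M=[T/3,2T/3]\cap\mathbb Z,\qquad m=\lfloor T/4\rfloor .$$

### 2.1 Simple example

This subsection is heuristic. The $l$-th Fourier coefficient of the jump has size about $a/l$. Suppose that the background consists of $s/2$ sinusoids at Fourier frequencies. It then alters about $s$ coefficients, in unknown positions and by arbitrary amounts, which defeats every fixed linear contrast.

Instead, pass each of the first $K$ coefficients through $x\mapsto F(\omega x)$, with $F$ bounded and increasing, and add the results. The background moves this sum by $O(s)$. The jump contributes about $\omega a\log(K/\omega a)$. Noise blurs $F$, but if $F$ is band-limited the blur can be undone, at the cost of a factor $e^{O(\omega^2)}$ in the standard deviation. With $K\approx a^{3/2}$ and $\omega\approx\sqrt{\log a}$, the jump is visible once $a\log^{3/2}a\gtrsim s$.

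A general background alters every Fourier coefficient. However, its Toeplitz matrices have rank at most $s$, so we apply $F$ to eigenvalues.

### 2.2 The contrast function

For $b\in\mathcal M$ and $x\in\mathbb R^T$, let $H_b(x)=(x_{b+j-k})_{0\le j,k<m}$. For $1\le K\le m/2$, let $U$ be the $m\times K$ matrix with the orthonormal columns

$$v_l=m^{-1/2}(e^{i\theta_lj})_{0\le j<m},\qquad \theta_l=(2l-1)\pi/m,\qquad l=1,\dots,K .$$

With $\operatorname{Re}B=(B+B^*)/2$, define the Hermitian matrix

$$A(x)=T^{-1/2}\operatorname{Re}\big(i^{p+1}U^*H_b(x)U\big). \tag{3}$$

Here $p=0$, except in Section 3.2. For $p=0$, the trace of $A(x)$ is a weighted sum of the differences $x_{b+n}-x_{b-n}$. We extend $A$ to complex vectors by $A(x+iz)=A(x)+iA(z)$.

Let $F$ be the odd entire function with $F(0)=0$ and

$$F'(x)=\Big(\frac{\sin(x/2)}{x/2}\Big)^2=\int_{-1}^1(1-|\xi|)e^{i\xi x}\,d\xi. \tag{4}$$

On the real line $F$ increases from $-\pi$ to $\pi$. It satisfies $|F(x)-x|\le x^2$ and $F(1)>0.9$. For $\omega\ge1$, set

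$$G^b_{K,\omega}(x)=\omega^{-1}\operatorname{tr}F(\omega A(x)),\qquad \Gamma^b_{K,\omega}(X)=\mathbb E_Z\,G^b_{K,\omega}(X+iZ), \tag{5}$$

where $Z\sim\mathcal N(0,I_T)$ is independent of the data. The contrast function is $\Gamma$. It is real, because $Z$ is symmetric.

### 2.3 The algorithm

The inputs are $X$, $s$ and a confidence parameter $u\ge1$. The constants $C_1,C_2$ are absolute and are fixed in Appendix B. Let $\mathcal G(K)$ be the grid in $\mathcal M$ that starts at $\lceil T/3\rceil$ and has spacing $\lceil m/(8K)\rceil$. Put

$$K(y)=\lceil uy^{3/2}\rceil,\qquad \omega(y)^2=1+\tfrac18\log y,\qquad \zeta_y=C_1\Big(\frac{s}{\omega(y)}+uy\Big).$$

Let $\mathcal Y$ consist of those $y\in\{2,4,8,\dots\}$ with $K(y)\le m/2$.

**Algorithm 1.**

1. *Detection.* For $y\in\mathcal Y$, compute $S_y=\max_{b\in\mathcal G(K(y))}|\Gamma^b_{K(y),\omega(y)}(X)|$. Declare a change if $S_y>\zeta_y$ for some $y$.
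2. *Size.* Let $\hat y$ be the largest $y\in\mathcal Y$ with $S_y\ge uy\log y$. Put $\hat a=u\hat y$ and $\ell_*=C_2\{1+(s/\hat a)^{2/3}\}$.
3. *Localization.* For $j=0,1,\dots$, as long as $\ell_j=2^{-j-1}\log\hat y$ is at least $\ell_*$, set
$$K_j=\lceil u\hat y^2e^{-\ell_j}\rceil,\qquad \omega_j^2=\ell_j/8,\qquad w_j=e^{\ell_j}m/K_j .$$
Let $b_j$ maximize $|\Gamma^b_{K_j,\omega_j}(X)|$ over $b\in\mathcal G(K_j)$, subject to $|b-b_{j-1}|\le2w_{j-1}$ if $j\ge1$. Return the last $b_j$ as $\hat r$.

If a step is undefined, $\hat r$ is arbitrary. The algorithm does not use $\Delta$ and never estimates the recurrence.

## 3 Theory

### 3.1 Changes in the mean

Define

$$\rho(s,u)=u+\frac{s}{\log^{3/2}(e+s/u)} .$$

For fixed $u$, this is of order $s/\log^{3/2}(es)$. We use the following assumptions, in which $T_0$ and $C_0$ are large enough absolute constants.

**(A1)** Model (1) holds with $h\in\mathcal H_s$ and $r\in\mathcal M$. Moreover, $T\ge T_0$, $1\le s\le T^{2/3}$ and $1\le u\le\sqrt T$.

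**(A2)** The signal strength satisfies $a\ge C_0\,\rho(s,u)$.

Below, $c$ and $C$ are positive absolute constants.

**Theorem 1.** *Assume (A1).*

*(i) If $\Delta=0$, Algorithm 1 declares a change with probability at most $e^{-u}$. If (A2) holds, it declares a change with probability at least $1-e^{-u}$.*

*(ii) If $a\le c\,s/\log^{3/2}(es)$, then every test, even one that knows the values of $\Delta$ and $r$ under the alternative, satisfies*

$$\sup_{h\in\mathcal H_s}\mathbb P_{h,0}(\text{reject})+\sup_{h\in\mathcal H_s}\mathbb P_{h,\Delta,r}(\text{accept})\ge0.9 .$$

With $u=3$, the two parts match up to constants. The next theorem gives the accuracy with which a detectable jump can be located.

**Theorem 2.** *Assume (A1), (A2) and $|\Delta|\le\sigma$.*

*(i) The output of Algorithm 1 satisfies*

$$\mathbb P\Big(|\hat r-r|\le u\,\frac{\sigma^2}{\Delta^2}\exp\big\{C+C(s/a)^{2/3}\big\}\Big)\ge1-e^{-u}.$$

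*(ii) Every estimator $\tilde r$, even one that knows $\Delta$, satisfies*

$$\sup_{h\in\mathcal H_s,\ r\in\mathcal M}\mathbb P\Big(|\tilde r-r|\ge\frac{\sigma^2}{12\Delta^2}\exp\big\{c\,(s/a)^{2/3}\big\}\Big)\ge\frac14 .$$

Under these assumptions, an error of order $\sigma^2/\Delta^2$ is attainable if and only if $s=O(a)$. Near the detection boundary, $(s/a)^{2/3}$ is of order $\log(es)$, and the error is inflated by a power of $s$.

Both lower bounds use only sums of at most $s/2$ sinusoids whose frequencies lie on a fixed grid. Off-grid frequencies, damping and polynomial trends therefore change only the constants in these rates. What causes the loss is ignorance of the recurrence, as the following comparison shows.

**Proposition 1.** *Let model (1) hold with $r\in\mathcal M$ and $1\le s\le T/40$, and suppose that the coefficients in (2) are known. There is a test whose two error probabilities are at most $0.05$ whenever $a^2\ge Cs\log(es)$.*

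### 3.2 Changes in the slope and in higher derivatives

Fix an integer $p\ge1$, with $p=1$ for a change in the slope, and consider

$$X_t=h_t+\Delta\,(t-r)_+^p+\sigma\epsilon_t,\qquad a_p=|\Delta|\,T^{p+1/2}/\sigma. \tag{6}$$

We use this value of $p$ in (3). The constants $T_p,C_p,c_p$ depend only on $p$.

**Theorem 3.** *Let (6) hold with $h\in\mathcal H_s$, $r\in\mathcal M$, $T\ge T_p$ and $\log^2T\le s\le T^{2/3}$.*

*(i) Put $K=50s$ and $\omega^2=(\log s)/8$. The test that rejects when $\max_{b\in\mathcal M}|\Gamma^b_{K,\omega}(X/\sigma)|>14s/\omega$ has both error probabilities at most $0.05$ whenever $a_p^2\ge C_ps^{2p+2}/\log s$.*

*(ii) If $a_p^2\le c_ps^{2p+2}/\log s$, the two maximal error probabilities of every test sum to at least $0.9$.*

The power of the logarithm is three for a jump and one for every smoother change. The Fourier coefficients decay like $l^{-p-1}$, and only for $p=0$ does every frequency octave contribute equally.

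## 4 Computational complexity and practicalities

The expectation in (5) can be simulated. Fix $X$. Bound (9) below and the Gaussian Poincaré inequality [5, Theorem 3.20] show that $\operatorname{Re}G^b_{K,\omega}(X+iZ)$ has variance at most $Ke^{2\omega^2}$. By the inequalities of Chebyshev and Hoeffding, the median of $n$ independent draws is within $2\sqrt K e^{\omega^2}$ of the contrast, except with probability $e^{-n/8}$.

This error is of the same order as the noise term in Lemma 2. Algorithm 1 evaluates $O(T\log T)$ contrasts. With $n=\lceil8(u+3\log T)\rceil$, Theorems 1(i) and 2(i) therefore remain valid, with different constants and with $2e^{-u}$ in place of $e^{-u}$. Each draw requires the eigenvalues of one $K\times K$ matrix, so the algorithm consists of polynomially many eigenvalue computations. We have not optimized the constants and report no simulations.

## 5 Extension to multiple change-points

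Consider

$$X_t=h_t+\sum_{j=1}^N\Delta_j\mathbf 1\{t>r_j\}+\sigma\epsilon_t,\qquad h\in\mathcal H_s, \tag{7}$$

where $N$ is unknown. Put $r_0=0$ and $r_{N+1}=T$, and let $\delta$ be a known lower bound on all the spacings $r_{j+1}-r_j$. As in [1, 2], we isolate each change-point before locating it.

Set $n=\lfloor\delta/10\rfloor$ and $u=3\log T$. Apply the detection step, with order $s+1$, to every block of $n$ consecutive observations. Let $\hat N$ be the number of connected components of the union of the rejected blocks. Choose a point $t_j$ in the $j$-th component, and obtain $\hat r_j$ by running Algorithm 1, again with order $s+1$, on $(t_j-3n,t_j+3n]$.

**Theorem 4.** *Let (7) hold with $N\ge1$. Suppose that $|\Delta_j|\le\sigma$ and $\delta\Delta_j^2/\sigma^2\ge C\rho(s,\log T)^2$ for all $j$. Then, with probability at least $1-1/T$, we have $\hat N=N$ and*

$$|\hat r_j-r_j|\le\frac{\sigma^2\log T}{\Delta_j^2}\exp\Big\{C+C\Big(\frac{s^2\sigma^2}{\delta\Delta_j^2}\Big)^{1/3}\Big\},\qquad j=1,\dots,N .$$

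For $s\ge\log^2T$, the signal condition reads $\delta\Delta_j^2/\sigma^2\gtrsim s^2/\log^3s$. By Theorem 1(ii), this is necessary when $\delta\asymp T$. We do not claim optimality for smaller $s$ or for $\delta=o(T)$.

## 6 Conclusions

For a single jump in the middle third of the sample, and backgrounds of order $s\le T^{2/3}$, we have found the detection boundary up to constants. For jumps no larger than the noise level, we have found the localization rate up to constants, including one in the exponent. Not knowing the difference operator raises the required signal strength from at most order $s\log(es)$ to order $s^2/\log^3(es)$. It also creates a regime in which a jump can be detected but cannot be located at the classical rate.

The logarithmic factors rely on Gaussian noise of known variance. Other noise laws, and the optimal condition for many closely spaced change-points, remain open.

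## Appendix A. Properties of the contrast function

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\log_+=\max(\log,0)$. Indices on $G$ and $\Gamma$ are omitted when they are fixed.

**Lemma 1.** *If $B,B'$ are Hermitian and $\operatorname{rank}(B-B')\le k$, then $|\operatorname{tr}F(B)-\operatorname{tr}F(B')|\le2\pi k$.*

*Proof.* Let $N_B(x)$ count the eigenvalues of $B$ above $x$. Interlacing gives $|N_B-N_{B'}|\le k$. The difference of the traces is $\int(N_B-N_{B'})F'$, where $F'\ge0$ and $\int F'=2\pi$. ∎

**Lemma 2.** *Let $X=h+x+\epsilon$, with $h\in\mathcal H_s$ and $x$ deterministic. For every $p,b,K,\omega$ and $z>0$,*

$$\mathbb P\Big(|\Gamma(X)-G(x)|>\frac{4\pi s}{\omega}+e^{\omega^2}\sqrt{2Kz}\Big)\le2e^{-z}.$$

*Proof.* **Step 1: the mean.** The function $G$ is entire on $\mathbb C^T$. It and its derivatives grow at most exponentially, which justifies the interchanges below. The law of $W=\epsilon+iZ$ is invariant under multiplication by $e^{i\phi}$. Averaging over $\phi$ and using the mean value property gives

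$$\mathbb E\,\Gamma(X)=\mathbb E\,G(h+x+W)=G(h+x).$$

Every column of $H_b(h)$ satisfies (2), and so is determined linearly by its first $s$ entries. Hence $H_b(h)$ has rank at most $s$, and $A(h)$ has rank at most $2s$. Lemma 1 gives $|G(h+x)-G(x)|\le4\pi s/\omega$.

**Step 2: concentration.** Write $A(x)=\sum_tx_tA_t$. Fewer than $2m$ of the Hermitian matrices $A_t$ are nonzero, and each has norm at most $T^{-1/2}$. Each $x_t$ appears at most $m$ times in $H_b(x)$. Therefore

$$\Big\|\sum_tA_t^2\Big\|\le1,\qquad \|A(x)\|_F\le\|x\|. \tag{8}$$

We use two known inequalities. The first is $\|e^B\|_F\le\|e^{\operatorname{Re}B}\|_F$ for every square matrix $B$ [3, Theorem IX.3.1]. The second is $\mathbb E\operatorname{tr}\exp(\sum_tZ_tB_t)\le\operatorname{tr}\exp(\frac12\sum_tB_t^2)$ for Hermitian $B_t$ [15, Lemmas 3.4 and 4.3]. For every real vector $X$ and $|\xi|\le1$, they give

$$\mathbb E_Z\big\|e^{i\xi\omega A(X+iZ)}\big\|_F^2\le\mathbb E_Z\operatorname{tr}e^{-2\xi\omega A(Z)}\le Ke^{2\omega^2}.$$

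By (4) and Minkowski's inequality,

$$\mathbb E_Z\big\|F'(\omega A(X+iZ))\big\|_F^2\le Ke^{2\omega^2}. \tag{9}$$

The derivative of $G$ at $X+iZ$ in a real direction $d$ is $\operatorname{tr}\{F'(\omega A(X+iZ))A(d)\}$. By (8) and (9), $\Gamma$ is Lipschitz on $\mathbb R^T$ with constant $\sqrt Ke^{\omega^2}$. Gaussian concentration [5, Theorem 5.6] completes the proof. ∎

The next lemma shows that the noiseless contrast has a logarithmic peak at the change-point. Put $\kappa=m/(2\pi T)$, so that $\kappa\ge1/(10\pi)$, and $\tau(b)=|b-r-\frac12|$.

**Lemma 3.** *Let $p=0$, $x_t=\Delta\mathbf 1\{t>r\}$ and $a\ge1$.*

*(i) With an absolute implied constant,*

$$|G^b_{K,\omega}(x)|=\kappa a\log_+\frac{\min\{K,m/\tau(b)\}}{\omega a}+O(a).$$

*(ii) If $b=r$, then $A(x)$ is diagonal with entries $\Delta\cot(\theta_l/2)/(2\sqrt T)$. In particular, $|G^r_{K,\omega}(x)|$ is nondecreasing in $|\Delta|$.*

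*Proof.* We may take $\Delta>0$. Write $\tau=\tau(b)$ and $K'=\lceil\omega a\rceil$. If $K\le K'$, part (i) follows from $|F|\le\pi$, so assume $K>K'$.

**Step 1: linearization.** Let $A'$ be $A(x)$ with its first $K'$ rows and columns set to zero. The two matrices differ by rank at most $2K'$. Each entry of $H_b(x)v_l$ is a geometric sum, so

$$\|H_b(x)v_l\|\le\frac{\Delta}{\sin(\theta_l/2)}\le\frac{\Delta m}{l}.$$

Thus $\|A'\|_F^2\le\sum_{l>K'}a^2/l^2\le a/\omega$. Lemma 1 and $|F(x)-x|\le x^2$ now give $G(x)=\operatorname{tr}A'+O(a)$.

**Step 2: the diagonal.** For $n\ge1$ we have $x_{b+n}-x_{b-n}=\Delta\mathbf 1\{n>\tau\}$. Hence

$$A(x)_{ll}=\frac{\Delta}{\sqrt T}\sum_{\tau<n<m}\Big(1-\frac nm\Big)\sin(\theta_ln).$$

Put $\lambda=(1-(\tau+\frac12)/m)_+$. If $\lambda=0$, the sum is empty and $\log_+(m/\tau)=O(1)$, so (i) holds. Otherwise, summation by parts shows that the sum equals

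$$\frac{\lambda\cos(\theta_l\tau)+O(1/l)}{2\sin(\theta_l/2)}=\frac{\lambda m\cos(\theta_l\tau)}{2\pi l}+O\Big(\frac m{l^2}+1\Big).$$

Consequently,

$$\operatorname{tr}A'=\kappa a\lambda\sum_{K'<l\le K}\frac{\cos(\theta_l\tau)}{l}+O(a).$$

**Step 3: the cosine sum.** For $l\le m/\tau$ we have $\cos(\theta_l\tau)=1+O(l\tau/m)$. These terms contribute $\log_+(\min\{K,m/\tau\}/K')+O(1)$ to the sum.

The partial sums of $\cos(\theta_l\tau)$ are bounded by $1/\sin(\pi\tau/m)$. By Abel summation, the terms with $l>m/\tau$ contribute $O((\tau/m)/\sin(\pi\tau/m))$. After multiplication by $\lambda\le1-\tau/m$, this is $O(1)$.

Finally, $(1-\lambda)\log_+(m/\tau)=O(1)$ and $\omega a\le K'\le2\omega a$. This proves (i).

For (ii), note that $A(x)=(i\Delta/2\sqrt T)\,U^*SU$ with $S=(\operatorname{sgn}(j-k))_{j,k}$. Since $e^{i\theta_lm}=-1$, summing two geometric series gives $Sv_l=-i\cot(\theta_l/2)v_l$. The cotangents are positive, and $F$ is odd and increasing. ∎

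## Appendix B. Proofs of Theorems 1(i) and 2(i)

The proof has five steps. Step 1 controls the noise in the scan and Step 2 proves detection. Step 3 shows that $\hat a$ is within a constant factor of $a$. Steps 4 and 5 prove localization.

The constants are chosen in the order $C_1,C_2,C_0,T_0$. Unnumbered constants do not depend on $C_2$ or $C_0$. Throughout, $x_t=\Delta\mathbf 1\{t>r\}$.

We first record two facts. The grid $\mathcal G(K)$ has at most $CK$ points, and one of them has $\tau(b)\le m/K$. Next, put $\alpha=a/u$. For large $C_0$, (A2) implies $\alpha\ge(e+s/u)^{1/2}$, and hence

$$\alpha\ge C_0,\qquad s\le\frac{3}{C_0}\,a\log^{3/2}\alpha. \tag{10}$$

**Step 1.** For $y\in\mathcal Y$, apply Lemma 2 at each grid point with

$$z=u+\log\big(4y\,|\mathcal G(K(y))|\big)\le Cu\log y .$$

The noise term is at most $Cuy^{7/8}\sqrt{\log y}\le Cuy$. Thus, for a suitable $C_1$, the event

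$$|\Gamma^b_{K(y),\omega(y)}(X)-G^b_{K(y),\omega(y)}(x)|\le\zeta_y\quad\text{for all }y\in\mathcal Y,\ b\in\mathcal G(K(y))$$

has probability at least $1-e^{-u}/2$. We work on this event. If $\Delta=0$, then $G(x)=0$ and no change is declared.

**Step 2.** Assume (A2). Let $y$ be the power of two with $\alpha/256<y\le\alpha/128$, and suppose first that $y\in\mathcal Y$. For large $C_0$,

$$\frac{K(y)}{\omega(y)a}\ge\frac{\sqrt y}{256\,\omega(y)}\ge y^{1/3}.$$

By Lemma 3(i), some grid point has $|G(x)|\ge(\kappa/3)a\log y-Ca$. By (10), $\zeta_y\le(\kappa/48)a\log y$ for large $C_0$. Therefore

$$S_y\ge(\kappa/4)\,a\log y>\zeta_y,\qquad S_y\ge uy\log y. \tag{11}$$

Now suppose that $y$ exceeds $\bar y=\max\mathcal Y$. Maximality gives $K(\bar y)>m/6$, so $\mathcal G(K(\bar y))=\mathcal M$ and $u\bar y\ge cu^{1/3}T^{2/3}$.

Under (A1) we have $\rho(s,u)=o(u^{1/3}T^{2/3})$ uniformly as $T\to\infty$. To see this, consider separately the cases $s\le T^{1/2}$, $u\ge T^{1/4}$ and $s/u\ge T^{1/4}$. Hence $a'=128u\bar y<a$ satisfies (A2) when $T\ge T_0$.

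By Lemma 3(ii), $|G^r(x)|$ at scale $\bar y$ is at least its value for a jump of strength $a'$. The preceding calculation gives $S_{\bar y}>\zeta_{\bar y}$. This proves Theorem 1(i).

**Step 3.** From now on $|\Delta|\le1$. Then $\alpha\le\sqrt T/u\le\bar y$, so (11) applies and $\hat y>\alpha/256$. For $y\in\mathcal Y$ with $y\ge\alpha$, Lemma 3(i) and (10) give

$$S_y\le C(a\log y+uy).$$

This is less than $uy\log y$ if $y\ge4C\alpha$ and $C_0$ is large. Hence, for an absolute constant $D$,

$$a/D\le\hat a\le Da. \tag{12}$$

Fix a large $C_2$. Since $u\hat y^2\le D^2T$, every level used by the algorithm has $K_j\le m/2$ and $\omega_j\ge1$. By (10) and (12), $\ell_0\ge\ell_*$ once $C_0$ is large in terms of $C_2$. At least one level is therefore used.

**Step 4.** By (12), $\hat y$ lies in a deterministic set of bounded size. Fix a value in that set, which makes $\ell_j,K_j,\omega_j,w_j$ deterministic.

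Let $\mathcal B_0=\mathcal G(K_0)$. For $j\ge1$, let $\mathcal B_j$ consist of the points of $\mathcal G(K_j)$ with $\tau(b)\le3w_{j-1}$. We have $K_0\le2ue^{3\ell_0}$ and $w_{j-1}K_j/m\le2e^{3\ell_j}$. Thus $|\mathcal B_j|\le Cue^{3\ell_j}$ for all $j$.

Apply Lemma 2 on $\mathcal B_j$ with $z=u+\log(Cue^{4\ell_j})$, which is at most a constant times $u\ell_j$. The noise term is at most

$$Cu\hat y\,e^{-3\ell_j/8}\sqrt{\ell_j}\le Ca .$$

Since $\ell_j\ge\ell_*$, the background term $4\pi s/\omega_j$ is at most $CC_2^{-3/2}a\ell_j$. The sum $\sum_je^{-\ell_j}$ is bounded. Taking a union over levels and over the values of $\hat y$, we obtain, except with probability $e^{-u}/2$,

$$|\Gamma^b_{K_j,\omega_j}(X)-G^b_{K_j,\omega_j}(x)|\le Ca\big(1+C_2^{-3/2}\ell_j\big)\quad\text{for all }j,\ b\in\mathcal B_j. \tag{13}$$

**Step 5.** We show by induction that $\tau(b_j)\le w_j$. Let $b^*\in\mathcal G(K_j)$ satisfy $\tau(b^*)\le m/K_j$. For $j\ge1$, we have $m/K_j\le w_{j-1}$. The induction hypothesis then shows that $b^*$ is a candidate at level $j$, and that all candidates belong to $\mathcal B_j$. Both facts are immediate for $j=0$.

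Since $\hat y\ge e^{2\ell_j}$, (12) gives

$$\log\frac{K_j}{\omega_ja}\ge\ell_j-\log(D\omega_j)\ge\frac{\ell_j}2 .$$

If $\tau(b)>w_j$, then $m/\tau(b)<K_je^{-\ell_j}$. Lemma 3(i) yields

$$|G^{b^*}_{K_j,\omega_j}(x)|-|G^b_{K_j,\omega_j}(x)|\ge\kappa a\ell_j/2-Ca .$$

For large $C_2$, this exceeds twice the bound in (13). Such a $b$ cannot be the maximizer, which completes the induction.

The last level has $\ell_j<2\ell_*$. Using (12) and $|\Delta|\le1$,

$$|\hat r-r|\le\frac12+\frac{e^{4\ell_*}mu}{\hat a^2}\le\frac{Cu\,e^{4\ell_*}}{\Delta^2}.$$

By (12) again, $\ell_*$ is at most a constant times $1+(s/a)^{2/3}$. This proves Theorem 2(i). ∎

## Appendix C. Proofs of Theorems 1(ii) and 2(ii)

Let $(e_k)$ be the orthonormal basis of $\mathbb R^T$ formed by the normalized sines and cosines at the frequencies $(2l-1)\pi/T\in(0,\pi]$. There are at most two vectors for each $l$, and each has order at most two.

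Call $x\in\mathbb R^T$ *$s$-hidden* if every test between the sets of means $\mathcal H_s$ and $x+\mathcal H_s$ has maximal error probabilities that sum to at least $0.9$. Adding the same known vector to both sets does not affect this property.

**Lemma 4.** *There is an absolute $c_*>0$ with the following property. Let $x=\sum_k\beta_ke_k$. Suppose that, for some index set $I$ and integer $L\ge8$,*

$$\sum_{k\in I}\min\{1,\sqrt L\,|\beta_k|\}\le c_*s,\qquad 2^{-L}\sum_{k\in I}\beta_k^2+\sum_{k\notin I}\beta_k^2\le c_*. \tag{14}$$

*Then $x$ is $s$-hidden.*

*Proof.* We construct two product priors $\pi_0,\pi_1$ on the coefficients of the mean. Put $R=\sqrt{L/8}$, let $\varphi$ be the standard normal density, and let $\delta_t$ be the point mass at $t$.

**Step 1: one coefficient.** Write $\beta=\beta_k$. If $k\notin I$, take $\pi_{0k}=\delta_0$ and $\pi_{1k}=\delta_\beta$. The resulting normal laws have $1+\chi^2=e^{\beta^2}$. If $k\in I$ and $|\beta|>R/2$, take both priors equal to $\delta_0$. In this case $\sqrt L|\beta|\ge1$.

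Suppose now that $k\in I$ and $|\beta|\le R/2$. For polynomials $P$ of degree at most $L$, Bernstein's inequality states that $|P'(t)|\le L(R^2-t^2)^{-1/2}\max_{[-R,R]}|P|$. Hence

$$|P(\beta)-P(0)|\le\frac{2L|\beta|}{R}\max_{[-R,R]}|P| .$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-R,R]$, of total variation at most $2L|\beta|/R$, such that $\int P\,d\nu=P(\beta)-P(0)$ for all these $P$. Taking $P=1$ shows that its positive and negative parts have the same mass $\eta$, and $\eta\le3\sqrt L|\beta|$. Set

$$\pi_{0k}=\frac{\delta_0+\nu^+}{1+\eta},\qquad \pi_{1k}=\frac{\delta_\beta+\nu^-}{1+\eta}.$$

The measure $\mu=\delta_\beta-\delta_0-\nu$ has vanishing moments up to order $L$. Its moment of order $j>L$ is at most $3L|\beta|R^{j-1}$ in absolute value. We also have $\pi_{0k}*\varphi\ge\varphi/(1+\eta)$. Expanding in Hermite polynomials gives

$$\chi^2(\pi_{1k}*\varphi,\pi_{0k}*\varphi)\le\int\frac{(\mu*\varphi)^2}{\varphi}=\sum_{j>L}\frac{(\int t^jd\mu)^2}{j!}\le72L\beta^2\sum_{j>L}\Big(\frac e8\Big)^j\le C2^{-L}\beta^2 .$$

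**Step 2: all coefficients.** By independence and (14), the two marginal laws of the data satisfy $1+\chi^2\le e^{Cc_*}$. Their total variation distance is below $0.05$ for small $c_*$.

Under $\pi_0$, the expected number of nonzero coefficients is at most $3c_*s$. Under $\pi_1$, the same bound holds for the number of coefficients that differ from those of $x$. By Markov's inequality, each number is at most $s/2$, except with probability $6c_*$. The mean then lies in $\mathcal H_s$ or in $x+\mathcal H_s$, respectively. The error probabilities thus sum to at least $0.95-12c_*\ge0.9$. ∎

**Lemma 5.** *Let $x=\Delta\mathbf 1_J$, where $J\subset\{1,\dots,T\}$ is an interval, and put $E=|J|\Delta^2$. If $a\log^{3/2}(e+E)\le cs$, then $x$ is $s$-hidden.*

*Proof.* Summing a geometric series shows that the coefficients at the $l$-th frequency are at most $\sqrt2\,a\min\{|J|/T,1/l\}$ in absolute value. Let $I$ contain the frequencies $l\le Ba^2$, where $B$ is a large absolute constant. Then

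$$\sum_{k\notin I}\beta_k^2\le\frac8B,\qquad \sum_{k\in I}|\beta_k|\le Ca\{1+\log_+(BE)\},\qquad \sum_k\beta_k^2=E .$$

With $L=\lceil B+\log_2(1+E)\rceil$, both conditions in (14) hold if $c$ is small. ∎

*Proof of Theorem 1(ii).* Apply Lemma 5 with $J=(r,T]$. Here $E\le a^2\le s^2$, so $\log(e+E)\le2\log(es)$. ∎

*Proof of Theorem 2(ii).* Let $\ell=c'(s/a)^{2/3}$, where $c'$ is a small absolute constant, and let $r=\lceil T/3\rceil$. The function $\rho$ increases in $u$, so (10) holds with $u=1$. It gives $\ell\le\log a$ and $a\ge4$.

If $\ell\ge1$, take $w=\lfloor e^\ell/\Delta^2\rfloor$. Then $1\le w\le T/a\le T/4$, so $r+w\in\mathcal M$. The jumps at $r$ and at $r+w$ differ by $x=\Delta\mathbf 1_{(r,r+w]}$, and

$$a\log^{3/2}(e+w\Delta^2)\le a(3\ell)^{3/2}=(3c')^{3/2}s .$$

By Lemma 5, $x$ is $s$-hidden. Consider the test that selects whichever of $r$ and $r+w$ is closer to $\tilde r$. It follows that the worst-case probability of an error of at least $w/2\ge e^\ell/(4\Delta^2)$ is at least $0.45$.

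If $\ell<1$, take $h=0$ and $w=\lfloor1/\Delta^2\rfloor\le T/4$. The two means are at Euclidean distance at most one, so the total variation distance is below $0.4$. Under one of them, the error is at least $w/2\ge e^\ell/(12\Delta^2)$ with probability at least $0.3$. ∎

## Appendix D. Proofs of Theorem 3, Proposition 1 and Theorem 4

**Lemma 6.** *Let $p,M\ge1$. There is a polynomial $q$ of degree at most $p$ such that $g_n=n_+^p+q(n)$ has the following property. If $0<\theta\le\pi$, $e^{i\theta M}=-1$, and $J$ consists of $M$ consecutive integers in $(-M,M)$, then*

$$\sum_{n\in J}g_ne^{-i\theta n}=\Lambda_p(\theta):=\Big(i\frac d{d\theta}\Big)^p\frac1{1-e^{-i\theta}}=\frac{p!}{(i\theta)^{p+1}}+O_p(1).$$

*Proof.* The map $q\mapsto q+q(\cdot-M)$ is invertible on polynomials of degree at most $p$. Choose $q$ with $q(n)+q(n-M)=-n^p$. Then $g_{n-M}=-g_n$ for $0<n<M$, so the sum does not depend on $J$. For $|z|<1$,

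$$\sum_{n\ge0}n^pz^n=-(1+z^M)\sum_{n\ge0}q(n)z^n+\sum_{n=0}^{M-1}g_nz^n .$$

Both series are rational functions whose only pole is at $z=1$. Substituting $z=e^{-i\theta}$ gives the identity. The expansion holds because $(1-e^{-i\theta})^{-1}-(i\theta)^{-1}$ is analytic for $|\theta|<2\pi$. ∎

*Proof of Theorem 3.* (i) Use Lemma 2 with $z=\log(40T)$ at every $b\in\mathcal M$. The total failure probability is at most $0.05$. Since $s\ge\log^2T$, the noise term is at most $Cs^{7/8}\le s/\omega$ for large $T$. Under the null hypothesis, all contrasts are thus at most $(4\pi+1)s/\omega<14s/\omega$ in absolute value.

Under the alternative, take $M=m$ in Lemma 6 and write the mean as $x+h'$, with $x_t=\Delta g_{t-r}$. Then $h'$ has order at most $s+p+1\le2s$. Lemma 6 gives $H_r(x)v_l=\Delta\Lambda_p(\theta_l)v_l$, so at $b=r$ the matrix $A(x)$ is diagonal.

Since $K/m\to0$, the diagonal entries all have the sign of $\Delta$ and have size at least $c_pa_p/K^{p+1}$. For large $C_p$, this is at least $1/\omega$. Therefore $|G^r(x)|\ge KF(1)/\omega\ge45s/\omega$, and

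$$|\Gamma^r(X)|\ge(45-8\pi-1)s/\omega>14s/\omega .$$

(ii) Take $M=T$ in Lemma 6 and $x_t=\Delta g_{t-r}$. The coefficients of $x$ at the $l$-th frequency are at most $C_pa_p/l^{p+1}$ in absolute value. Let $I$ contain all indices. Since $\|x\|^2\le C_ps^{2p+2}$, the second condition in (14) holds with $L$ of order $\log s$. The sum in the first condition is at most $C_p(\sqrt L\,a_p)^{1/(p+1)}$, which is below $c_*\lfloor s/2\rfloor$ if $c_p$ is small.

Thus $x$ is $\lfloor s/2\rfloor$-hidden. Moving the polynomial $\Delta q(t-r)$ into the background raises its order by at most $p+1$, so the order remains at most $s$. ∎

*Proof of Proposition 1.* Take $K=2s\le m/4$. The columns of $H_b(h)$ lie in a known space of dimension at most $s$. Hence there is a known orthogonal projection $Q$ on $\mathbb C^K$, of rank at least $s$, with $QU^*H_b(h)=0$ for all $b$.

The statistic $\operatorname{tr}(QA(X))$ does not depend on $h$. By (8), it is Gaussian with variance at most $K$. For a jump at $b$, the diagonal entries in Lemma 3(ii) have a common sign and size at least $ca/K$. The mean of the statistic is then at least $ca/2$ in absolute value.

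By (8), moving the jump by at most $\eta m/K$ changes this mean by at most $\sqrt\eta\,a$. Fix a small constant $\eta$ and scan a grid of spacing $\lceil\eta m/K\rceil$, which has $O(s)$ points. A threshold of order $\sqrt{s\log(es)}$ gives the result. ∎

*Proof of Theorem 4.* The assumptions imply $\delta\ge C\rho(s,\log T)^2$. For large $C$, this gives $n\ge T_0$, $u\le\sqrt n$ and $s+1\le n^{2/3}$. Multiplying either argument of $\rho$ by a constant changes it by at most a constant factor. Consequently, (A1) and (A2) hold, with order $s+1$, on every block of length $n$ or $6n$ whose only change-point lies in its middle third. The extra order absorbs the level at the start of the block.

Apply Theorem 1(i) to such blocks of length $n$ and to the blocks of length $n$ without a change. Apply Theorem 2(i) to such blocks of length $6n$. All the conclusions hold together, except with probability $2Te^{-u}\le1/T$.

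On that event, every rejected block contains some pair $\{r_j,r_j+1\}$, and every such pair lies in a rejected block. Since $\delta\ge10n$, there are exactly $N$ components, and $|t_j-r_j|\le n$. The block $(t_j-3n,t_j+3n]$ thus contains $r_j$ in its middle third and no other change-point. Theorem 2(i) gives the stated bound. ∎
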